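# Exact stability thresholds for the classical Sigma-Delta (ΣΔ) schemes of every order and bit depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical $r$th order ΣΔ scheme, with a $K$-level uniform quantizer of step size 2, is called stable at amplitude $\alpha$ if its state stays bounded for all inputs bounded by $\alpha$ and all initial states in $[-1,1]^r$. We determine exactly when this happens, for every order and every power of two $K$. The one-bit second order scheme is stable if and only if $\alpha\le 15/97$. For $K>2^r$, the familiar no-overload condition $\alpha\le K+1-2^r$ is necessary as well as sufficient. For $r\ge3$ and $K=2^r$ the threshold is $1+2/(r^2+r-1)$. Above these thresholds there is an input which drives the scheme from rest to infinity. For $r\ge 3$ and $K\le 2^{r-1}$, the scheme diverges from a suitable initial state even with zero input. The thresholds also give the exact radius of the ball on which frame variation controls the ΣΔ error for all finite unit-norm tight frames.

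*Key words:* Quantization, Sigma-Delta schemes, Stability, Overload, Finite frames.

## 1 Introduction

A ΣΔ scheme of order $r$ replaces real numbers $x_n$, such as samples or frame coefficients, by elements $q_n$ of a finite alphabet in such a way that
$$x_n-q_n=\Delta^r v_n,\qquad \Delta v_n=v_n-v_{n-1}.$$
If the state sequence $v$ is bounded, then summation by parts turns the redundancy of an expansion into accuracy [1–3]. The first question about any scheme is therefore which inputs keep $v$ bounded.

The oldest family of schemes is defined as follows. Let $K\ge2$, and let $Q$ round to a nearest element of
$$\mathcal A_K=\{-K+1,-K+3,\dots,K-1\},$$
with any rule for ties. The *classical scheme* is, for $n\ge1$,
$$P_n=\sum_{j=1}^r(-1)^{j-1}\binom rj v_{n-j},\qquad q_n=Q(P_n+x_n),\qquad v_n=P_n+x_n-q_n. \tag{1}$$
It is the greedy rule for the noise transfer function $(1-z^{-1})^r$. For $r=K=2$ it is the double-loop modulator of Candy [4]. We say that (1) is *stable at amplitude* $\alpha$ if $v$ is bounded whenever $\sup_n|x_n|\le\alpha$ and $v_{1-r},\dots,v_0\in[-1,1]$. The scheme starts *from rest* if these initial values are zero.

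An induction shows that $|v_n|\le1$ for all $n$ provided that
$$\alpha\le K+1-2^r. \tag{2}$$
This is the no-overload condition, e.g., [5,6]. Its analogue for general filters underlies the exponentially accurate schemes of [7,8]. For $r=1$, constant inputs show that (2) is necessary. For $r\ge2$, an overloaded scheme may well recover, and (2) says nothing about the double-loop modulator.

That modulator is known to be stable for constant inputs of modulus less than 1 and for certain structured inputs [9–11]. For arbitrary inputs, the account in [6, Ch. 3], see also [12], is that amplitude $0.1$ is safe, that a well chosen input of amplitude $0.3$ causes instability, and that the true limit is unknown. Joy, Krahmer and Lupoli [13] recently used the analysis of trajectories to obtain new stability guarantees for one-bit second order schemes with constant and bandlimited inputs. They also illustrate how switching the sign of the input at the turning points of the state produces growing oscillations. This known resonance drives our second order examples as well.

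A related family uses the linear rule $q_n=\operatorname{sign}(u_{n-1}+\gamma v_{n-1})$, where $u=\Delta v$. Yılmaz [14] constructed invariant sets for it which are bounded by parabolas, cf. [15]. Benedetto, Powell and Yılmaz [1] refined those sets in order to quantize finite frame expansions, and they raised the problem of stability for second order schemes with $K$-level quantizers. The coefficients of a general frame need not vary slowly, so arbitrary bounded inputs are the natural class in that setting.

These works give sufficient conditions for stability or examples of instability. We give conditions which are necessary and sufficient. We know of no earlier determination of the threshold of (1) for arbitrary inputs at any order $r\ge2$.

## 2 Overview and main results

For $r\ge2$ define
$$\alpha_*(r,K)=\begin{cases}K+1-2^r,& K>2^r,\\[2pt] 1+\dfrac{2}{r^2+r-1},& K=2^r,\ r\ge3,\\[8pt] \dfrac{15}{97},\ \ \dfrac35,\ \ \dfrac97,& r=2\text{ and }K=2,3,4\text{, respectively.}\end{cases}$$

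**Theorem 2.1** *Suppose that $r=2$ and $K\ge2$, or that $r\ge3$ and $K\ge2^r$.*

*(a) If $\sup_n|x_n|\le\alpha_*(r,K)$ and the initial state is in $[-1,1]^r$, then $\sup_n|v_n|$ is bounded by an absolute constant.*

*(b) If $\alpha>\alpha_*(r,K)$, then there is an input with $\sup_n|x_n|\le\alpha$ for which the scheme (1), started from rest, has unbounded state.*

**Theorem 2.2** *If $r\ge3$ and $2\le K\le2^{r-1}$, then there is an initial state in $[-1,1]^r$ from which (1) has unbounded state with zero input.*

Together these theorems decide stability for every order and every $B$-bit quantizer, $K=2^B$. In particular, a classical scheme of order $r\ge3$ is stable at some amplitude if and only if it has at least $r$ bits. We do not determine the threshold when $r\ge3$ and $2^{r-1}<K<2^r$, and Theorem 2.2 makes no claim about trajectories starting from rest.

The method also applies to the linear rule. We carry this out for $\gamma=1/2$, the value used in the numerical experiment of [1].

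**Theorem 2.3** *Consider the scheme*
$$q_n=\operatorname{sign}(u_{n-1}+\tfrac12v_{n-1})\in\{\pm1\},\quad u_n=u_{n-1}+x_n-q_n,\quad v_n=v_{n-1}+u_n,\quad u_0=v_0=0.$$
*Its state is bounded for all inputs with $\sup_n|x_n|\le\alpha$ if and only if $\alpha\le7/19$.*

Section 3 describes the trajectories of (1) by linear inequalities. Section 4 treats second order schemes, where the problem reduces to the speed at which the state passes a fixed level. Section 5 proves stability for $K=2^r$, $r\ge3$. Section 6 proves divergence for $r\ge3$, by showing how small overloads can be accumulated into a saturated run from which the scheme never recovers. In Section 7 we show that $\alpha_*$ is also the exact limit for frame variation error estimates of the kind introduced in [1,2].

## 3 Admissible sequences

Let $M=K-1$. Given $0\le\alpha<M$ and a sequence $v$, write
$$a=M-\alpha,\qquad b=M+\alpha,\qquad \delta_n=-\Delta^rv_n=P_n-v_n .$$
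An index $n$ with $|v_n|>1$ is called an *overload*.

**Definition 3.1** *A sequence $v$ is* $\alpha$-admissible *if for each $n\ge1$ there is $q_n\in\mathcal A_K$ with $|q_n-\delta_n|\le\alpha$, and with $q_n=M\operatorname{sign}v_n$ if $n$ is an overload.*

Every trajectory of (1) with input bounded by $\alpha$ is $\alpha$-admissible. Every $\alpha$-admissible sequence satisfies
$$|\delta_n|\le b\ \text{ for all }n\ge 1,\qquad \delta_n\operatorname{sign}v_n\ge a\ \text{ at every overload }n\ge1. \tag{3}$$
If $\alpha\ge1$, then (3) is equivalent to admissibility, since each point of $[-b,b]$ lies within $\alpha$ of $\mathcal A_K$. For any $\alpha$, a step with $\delta_n\in[a,b]$ and $v_n\ge-1$ is admissible. Admissibility is preserved by $v\mapsto-v$ and by increasing $\alpha$.

**Lemma 3.2** *Let $v$ be $\alpha$-admissible and let $0<\theta<1$. Then $\theta v$ is a trajectory of (1) for an input bounded by $\theta\alpha+(1-\theta)M$. This input can be chosen so that $x_n$ is a function of $\delta_n$.*

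**PROOF.** In Definition 3.1 we may take $q_n=\pm M$ when $\pm\delta_n\ge a$, and $q_n=Q(\delta_n)$ otherwise. Put $x_n=q_n-\theta\delta_n$, which obeys the stated bound. Inductively, the argument of the quantizer at time $n$ is $q_n+\theta v_n$. Its unique nearest level is $q_n$. □

The next definition records the form of divergence that we shall produce.

**Definition 3.3** *A sequence $v$ starting from rest is* explosive *if there are $c,C>0$ and infinitely many $n$ with the following properties. After replacing $v$ by $-v$ if necessary, $\Delta^jv_n\ge0$ for $0\le j<r$ and $\Delta^{r-1}v_n\ge cn$. Moreover, $\delta_1,\dots,\delta_n$ changes value at most $C\log n$ times.*

**Proposition 3.4** *Let $(r,K)$ be as in Theorem 2.1 and let $\alpha_*(r,K)<\alpha<M$. Then there is an explosive $\alpha$-admissible sequence.*

We prove this in Sections 4.2 and 6.2. Theorem 2.1(b) follows from it and Lemma 3.2. For $K>2^r$, Theorem 2.1(a) is just (2). Its remaining cases are proved in Sections 4.1 and 5.

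## 4 Second order schemes

Let $r=2$ and $u_n=\Delta v_n$, so that $u_n=u_{n-1}-\delta_n$. For $L\ge2$ define the concave function
$$F_L(s)=-s+\sum_{i=1}^{L-1}\min\{s-ia,\ (L-i)b-s\}.$$
This is a discrete counterpart of the parabolic bounds in [14]. The first entry of the minimum is the smaller one on an initial segment of indices. Hence
$$F_L(s)=\min_{\substack{p+m=L\\ p\ge0,\ m\ge1}}F_{p,m}(s),\qquad F_{p,m}(s)=(p-m)s-a\binom{p+1}2+b\binom m2 .$$

### 4.1 Stability up to the threshold

**Lemma 4.1** *Suppose that $s\ge2$ and $F_L(s)\le-2$ for all $L\ge2$. If $v$ satisfies (3) and $|v_{-1}|,|v_0|\le1$, then $|u_n|\le s$ and $|v_n|\le1+s^2/(2a)$ for all $n\ge0$.*

**PROOF.** Suppose that $n\ge1$ is the first index with $|u_n|>s$, say $u_n<-s$. Then $\delta_n>0$, so $v_n\ge-1$ by (3), and therefore $v_{n-1}>1$. Let $n_0<n$ be the last index with $v_{n_0}\le1$, and put $L=n-n_0\ge2$. For $1\le i<L$, (3) gives both
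$$u_{n_0+i}\le s-ia\qquad\text{and}\qquad u_{n_0+i}\le u_n+(L-i)b .$$
Thus $-2\le v_n-v_{n_0}=\sum_{i=1}^Lu_{n_0+i}<F_L(s)$, a contradiction.

While $v_n>1$, the variable $u_n$ drops by at least $a$ at each step. Hence $v_n\le1+\sum_{i\ge1}(s-ia)_+\le1+s^2/(2a)$. The lower bound is symmetric. □

**PROOF of Theorem 2.1(a) for $r=2$, $K\le4$.** Take $\alpha=\alpha_*$. In the following table $a$, $b$, $s_*$ and the values of $F$ are given as multiples of the stated unit.

| $K$ | unit | $a$ | $b$ | $s_*$ | $(p,m)$ for $L=2,3,\dots$ | $F_{p,m}(s_*)$ |
|---|---|---|---|---|---|---|
| 2 | 1/97 | 82 | 112 | 308 | (0,2), (0,3), (0,4), (0,5), (1,5), (5,2) | −504, −588, −560, −420, −194, −194 |
| 3 | 1/5 | 7 | 13 | 16 | (0,2), (1,2), (3,1) | −19, −10, −10 |
| 4 | 1/7 | 12 | 30 | 22 | (0,2), (2,1) | −14, −14 |

Every listed value represents a number that is at most $-2$. For larger $L$, increase $p$ in the last pair of the row, and use $F_{p+1,m}(s_*)-F_{p,m}(s_*)=s_*-(p+1)a<0$. Lemma 4.1 now applies with $s=s_*$. □

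For the double-loop modulator this gives $|v_n|<7$ whenever $\sup_n|x_n|\le15/97$.

### 4.2 Divergence above the threshold

In this subsection $a$ and $b$ have the values in the table when $K\le4$, and $(a,b)=(2,6)$ when $K\ge5$. For every $\alpha>\alpha_*$, the interval $[a,b]$ lies in the interior of $I=[M-\alpha,M+\alpha]$.

**Lemma 4.2** *For every $s\ge2$ there is $L\ge2$ such that $La\le2s\le Lb$ and $F_L(s)\ge-2$.*

**PROOF.** We first treat the intervals $[s_-,s_+]$ in the following table.

| $K$ | unit | $s_-$ | $s_*$ | $s_+$ | $L_0$ | $F_{L_0}(s_-)$ | $F_{L_0}(s_*)=F_{L_0+1}(s_*)$ | $F_{L_0+1}(s_+)$ |
|---|---|---|---|---|---|---|---|---|
| 2 | 1/97 | 270 | 308 | 340 | 6 | −168 | −194 | −160 |
| 3 | 1/5 | 12 | 16 | 18 | 3 | −9 | −10 | −8 |
| 4 | 1/7 | 14 | 22 | 26 | 2 | −12 | −14 | −10 |
| ≥5 | 1 | 2 | 4 | 5 | 2 | −2 | −2 | −1 |

By concavity, $L_0$ works on $[s_-,s_*]$ and $L_0+1$ works on $[s_*,s_+]$. The inequalities $La\le2s\le Lb$ hold at the endpoints, and hence in between.

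For all other $s\ge2$, let $L$ be an integer nearest to $s/a+s/b$. Then $L\ge2$. Put $\kappa=ab/(b-a)$, which is less than 4 in each case. The interval $[2s/b,2s/a]$ has centre $s/a+s/b$ and half-length $s/\kappa>1/2$, so it contains $L$.

For $p+m=L$ put $\xi=p-s/a+1/2$ and $\zeta=m-s/b-1/2$, so that $|\xi+\zeta|\le1/2$. Completing squares gives
$$F_{p,m}(s)=\frac{(s-a/2)^2}{2a}-\frac{(s+b/2)^2}{2b}+\frac{b\zeta^2-a\xi^2}2 .$$
Since
$$b\zeta^2-a\xi^2=\frac{(a\xi+b\zeta)^2}{b-a}-\kappa(\xi+\zeta)^2\ge-\frac\kappa4, \tag{4}$$
we obtain
$$F_L(s)\ge\frac{s^2}{2\kappa}-s-\frac{b-a+\kappa}8 .$$
The right side is convex, with its minimum at $\kappa\in(s_-,s_+)$. It is at least $-2$ at $s_+$ in all four cases, and at $s_-$ when $K=2,3$. When $K\ge4$ we have $s_-=2$. This covers all remaining $s$. □

**PROOF of Proposition 3.4 for $r=2$.** Let $S$ be the set of $s>0$ such that some $\alpha$-admissible sequence from rest reaches $v_n=1$, $u_n=s$. Then $2\in S$. For $K\ge3$ this is shown by $(v_1,v_2,v_3)=(-1/2,-1,1)$. For $K=2$ it is shown by the $0.15$-admissible sequence
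$$1,\ 0.85,\ -0.45,\ -0.9,\ -0.5,\ 1,\ 1.45,\ 0.8,\ -1,\ -1.95,\ -1.95,\ -1,\ 1 .$$

A *swing* from $s$ to $s'$ is a sequence $u_0=s,u_1,\dots,u_L=-s'$ with decrements $\delta_i=u_{i-1}-u_i\in I$ and $\sum_{i=1}^Lu_i=-2$. It moves $v$ concavely from $1$ to $-1$, so $v\ge-1$ throughout and all its steps are admissible. By symmetry, if $s\in S$ and there is a swing from $s$ to $s'>0$, then $s'\in S$.

Given $s\ge2$, take $L$ from Lemma 4.2. The two sequences
$$u_i=s-2is/L\qquad\text{and}\qquad u_i=\min\{s-ia,(L-i)b-s\}$$
run from $s$ to $-s$ with decrements in $[a,b]$. Their sums over $1\le i\le L$ are $-s\le-2$ and $F_L(s)\ge-2$. A convex combination of them is therefore a swing from $s$ to $s$, with decrements in the interior of $I$.

The equations for a swing from $s_1$ to $s_2$ are
$$\sum_i\delta_i=s_1+s_2,\qquad \sum_i(L+1-i)\delta_i=Ls_1+2,$$
and their left sides are linearly independent. Thus $s$ has a neighbourhood in which there is a swing from any point to any other. It follows that $S\cap[2,\infty)$ is open and closed in $[2,\infty)$, and so $S\supseteq[2,\infty)$.

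Finally, fix a small $\varepsilon>0$ and let $s$ be large. Take $L$ nearest to $s/a+s/b$ and $s'=(1+\varepsilon)s$. Then $La\le s+s'\le Lb$, and the sequence $\min\{s-ia,(L-i)b-s'\}$ has sum at least
$$F_L(s)-\varepsilon sL\ge \frac{s^2}{2\kappa}-O(s)-\varepsilon sL>-2.$$
Combining it with the linear sequence from $s$ to $-s'$ gives a swing from $s$ to $s'$. This swing has length $O(s)$, and its decrements change value at most twice. Concatenating such swings, with alternating signs, yields an explosive sequence. □

### 4.3 The linear rule

**PROOF of Theorem 2.3.** Measure $u$ and $v$ in units of $2/19$, and put $y=2u+v$. When $\alpha=7/19$, each step changes $u$ by $-q_n$ times a number in $[6,13]$.

*Stability.* We claim that no state satisfies $u<-22$, $v>44$, or the mirror image of these inequalities. Suppose that the first such state is $u_n<-22$, $v_n>44$. Then $v_{n-1}>66$, so $u_{n-1}\ge-22$ and $y_{n-1}>0$.

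Let $n_0<n$ be the last index with $y_{n_0}\le0$, and put $L=n-n_0\ge2$ and $t=u_{n_0}$. We have $v_{n_0}\le-2t$, and so $t\le22$ by the minimality of $n$. For $1\le i\le L$,
$$u_{n_0+i}\le\min\{t+19-6i,\ 13(L-i)-22\}.$$
Thus, whenever $p+m=L$, $p\ge2$ and $m\ge0$,
$$v_n\le22(p-2-m)+13p-6\binom p2+13\binom m2 .$$
Take $p=2$ for $L\le7$, $(p,m)=(5,3)$ for $L=8$, and $m=2$ for $L\ge9$. In each case the right side is at most 44, which proves the claim.

In particular $u$ can decrease only from values that are at least $-22$, and symmetrically, so $|u_n|\le35$. When $v>70$ the next step lowers $u$ by at least 6, and symmetrically for $v<-70$. Hence $v$ is bounded.

*Divergence.* Let $\alpha$ be slightly larger than $7/19$. The available step sizes now include an open interval $J\supset[6,13]$. Call $t\ge0$ *accessible* if, for one choice of sign, there are reachable states $(u,v)$ arbitrarily close to $\pm(t,-2t)$ whose next output is $\mp1$. The value $0$ is accessible.

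A swing from $t$ to $t'>0$ now means a sequence $u_1=t+13,u_2,\dots,u_L=-t'$, with $L\ge3$, decrements in $J$, and sum $2(t+t')$. It leads from $(t,-2t)$ to $(-t',2t')$. Along it $y_i>0$ for $1\le i<L$, for the following reasons:

- $y_1=t+39$;
- if $i\ge2$ and $u_i\ge0$, then $v_i\ge v_2>0$;
- if $u_i<0$, then $v_i\ge2t'$ and $u_i>-t'$.

By perturbing the last two decrements, we can join any state near the start whose next output is $-1$ to any state near the end. So swings preserve accessibility. The swings $(13,7,1,-7)$ and $(20,14,8,2,-10)$ show that 10 is accessible. By the connectedness argument of Section 4.2, it remains to find a swing from $t$ to $t$ for each $t\ge10$.

By convex combination with the linear sequence, it suffices to find $L$ such that
$$6(L-1)\le2t+13\le13(L-1),\qquad \frac{13L}2\le4t\le G_L(t),$$
where $G_L(t)=\sum_{i=1}^L\min\{t+19-6i,\,13(L-i)-t\}$. On $[17,18]$, $[18,22]$ and $[22,24]$ take $L=7,8,9$. The concave function $G_L$ has endpoint values $(69,72)$, $(73,88)$ and $(88,98)$, respectively.

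For the other $t\ge10$ take $L$ nearest to $(t+19)/6+t/13$. The first three inequalities follow directly from this choice. Completing squares and using (4) gives
$$G_L(t)\ge\frac{(t+16)^2}{12}-\frac{(t+13/2)^2}{26}-\frac{39}{28},$$
and the right side is at least $4t$ outside $(17,24)$. □

## 5 Stability for higher order schemes

From here until the end of Section 6, $r\ge3$ and $C_j=\binom rj$.

**PROOF of Theorem 2.1(a) for $K=2^r$.** Put $\eta=2/(r^2+r-1)$ and $\alpha=1+\eta$, so that $a=2^r-2-\eta$ and $b=2^r+\eta$. The number $E_*=(r+2)\eta$ satisfies
$$rE_*-2+\eta=E_*=\eta+\frac{2+\eta}r,\qquad E_*<\frac2{r-1}\le1. \tag{5}$$
At an overload $n$ define
$$\sigma=\operatorname{sign}v_n,\qquad E=|v_n|-1,\qquad h_j=1-(-1)^{j-1}\sigma v_{n-j}.$$
Note that $h_j\ge0$ unless $n-j$ is an overload. We prove the following statement by induction over the overloads:

(H) *None of $n-1,\dots,n-r+2$ is an overload, and $E+h_j\le E_*$ for $1\le j\le r-1$.*

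Statement (H) implies that $h_1\ge0$, that $E\le E_*$, and that $h_j<1$ for $j\le r-1$. In particular it gives $|v_n|<2$ for all $n$.

Since $1+E=\sigma P_n-\sigma\delta_n\le\sigma P_n-a$, we have
$$E+\sum_{j=1}^rC_jh_j\le\eta. \tag{6}$$
If none of $n-1,\dots,n-r$ is an overload, (H) follows at once. Otherwise let $n-k$ be the latest overload among them, with data $\sigma',E',h'_i$ satisfying (H). The only other possible overload among them is $n-r$.

If $\sigma'=(-1)^k\sigma$, then $h_k>2$, and the left side of (6) exceeds $2-E_*>\eta$. Therefore $\sigma'=(-1)^{k-1}\sigma$. Then $h_k=-E'$ and $h_{k+i}=2-h'_i$, and (6) becomes
$$0<E+\sum_{j=1}^{k-1}C_jh_j\le\eta+C_kE'-\sum_{i=1}^{r-k}C_{k+i}(2-h'_i). \tag{7}$$

1. Suppose that $k\le r-2$. The right side of (7) is at most $\eta+C_kE_*-C_{k+1}-1$. This is negative, because $C_{k+1}/C_k\ge2/(r-1)>E_*$. So this case does not occur.

2. Suppose that $k=r-1$. The right side of (7) is $\eta+rE'-2+h'_1\le\eta+rE_*-2=E_*$. Since $h_{r-1}<0$, (H) follows.

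3. Suppose that $k=r$. Here we also use $|\delta_{n-1}|\le b$, which gives
$$2^r+\eta\ge\sigma\Delta^rv_{n-1}=\sum_{j=0}^rC_j(1-h_{j+1})=2^r-\sum_{j=1}^{r-1}C_{j-1}h_j+rE'-2+h'_1 .$$
Solving for $E'$ and inserting the result in (7), we find from (5) that
$$E+\sum_{j=1}^{r-1}\Big(C_j-\frac{C_{j-1}}r\Big)h_j\le E_* .$$
Here $C_{j-1}/C_j\le(r-1)/2$, so each coefficient is at least $C_j/2\ge1$. This proves (H). □

## 6 Divergence for higher order schemes

### 6.1 Saturated runs

Let $A>0$. We say that $v$ is *clipped at level $A$* from some time on if, from that time on, the following hold:

- $|\delta_n|\le A$;
- $\delta_n=A\operatorname{sign}P_n$ when $|P_n|\ge A$;
- $|v_n|\le A$ when $|P_n|<A$.

A trajectory of (1) with zero input is clipped at level $M$. Another example is the *dead zone continuation* $\delta_n=\max\{-A,\min\{A,P_n\}\}$, which satisfies (3) if $a\le A\le b$.

Let $\Phi_j(t)=\binom{t+j}j$. Then $\Delta\Phi_j=\Phi_{j-1}$ and
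$$(t+j+1)\Phi_j=(j+1)\Phi_{j+1}. \tag{8}$$
The *forecast* of $v$ at time $n$ is the polynomial
$$f=\sum_{j=0}^{r-1}c_j\Phi_j-A\Phi_r,\qquad c_j=\Delta^jv_{n-1}.$$
It satisfies $\Delta^rf=-A$ and $f(-j)=v_{n-j}$ for $1\le j\le r$. If $v$ is clipped from time $n$ on and $f(0),\dots,f(T)\ge0$, then $v_{n+t}=f(t)$ for $0\le t\le T$.

**Definition 6.1** *The time $n$* launches a run of length $T\ge 0$ *if the forecast of $v$ or of $-v$ has the form*
$$f(t)=(\tau-t)g(t),\qquad\lfloor\tau\rfloor=T,\qquad g=\sum_{j=0}^{r-1}g_j\Phi_j,$$
*where $g_j\ge0$ for $j\ge1$ and $g_0+g_1\ge0$.*

In this situation $g_{r-1}=A/r$, and since $r\ge3$,
$$\Delta^jg(t)\ge\frac Ar\Phi_{r-1-j}(t)\qquad(t\ge0,\ 0\le j<r). \tag{9}$$

**Lemma 6.2** *Suppose that $f(t_0)\ge0$ for an integer $t_0\ge0$. Then $n$ launches a run of length at least $t_0$ in each of the following cases:*

*(i) all $c_j\ge0$;*

*(ii) $c_j\ge0$ for $j\ge1$, $2c_1+3c_0\ge0$, and $t_0\ge3$;*

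*(iii) $f$ has distinct real roots $\rho_1,\dots,\rho_{r-1}$ with $\rho_i\le-i$.*

**PROOF.** Since $f(t)\to-\infty$ as $t\to\infty$, there is a root $\tau\ge t_0$. Write $f=(\tau-t)g$. By (8),
$$(\tau+j+1)g_j=c_j+jg_{j-1}.$$
This proves (i). In case (ii) we may assume $c_0<0$. Then
$$(\tau+2)(g_0+g_1)=c_1+\frac{\tau+3}{\tau+1}c_0\ge c_1+\frac32c_0\ge0 .$$
Since $g_0<0$, we get $g_1\ge0$, and the recursion gives the remaining signs.

In case (iii), $g$ is a positive multiple of $\prod_i(t-\rho_i)$. For $j<i$, the identity $(t-\rho_i)\Phi_j=(j+1)\Phi_{j+1}+(-\rho_i-j-1)\Phi_j$ has nonnegative coefficients. Multiplying in the factors one at a time shows that all $g_j\ge0$. □

Let $T_0(3)=5$, $T_0(4)=T_0(5)=3$, and $T_0(r)=2$ for $r\ge6$.

**Lemma 6.3** *Suppose that $v$ is clipped from time $n$ on, and that $n$ launches a run of length $T\ge T_0(r)$. Then $v$ is unbounded. If, in addition, $v$ starts from rest and is given by the dead zone continuation from time $n$ on, then $v$ is explosive.*

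**PROOF.** Normalize so that $A=1$ and Definition 6.1 holds for $v$. We have $v_{n+t}=f(t)$ for $-r\le t\le T$, and $P_{n+T+1}=f(T+1)+1<1$. Hence
$$v_{n+T+1}=f(T+1)+e\le1\qquad\text{for some }0\le e\le2 .$$

Let $\tilde f$ be the forecast of $-v$ at time $n+T+2$. Its coefficients are $\tilde c_j=-\Delta^jf(T+1)-e$, and $\tilde c_0\ge-1$. The product rule
$$\Delta^jf(t)=(\tau-t)\Delta^jg(t)-j\Delta^{j-1}g(t-1)$$
and (9) give
$$\tilde c_j\ge\frac jr\Phi_{r-j}(T)-2\qquad(1\le j<r). \tag{10}$$
Since $\Phi_i(2)\ge3i$ and $3j(r-j)/r\ge2$, these coefficients are nonnegative. Also $\Phi_{r-1}(T_0(r))/r\ge7/2$, so $\tilde c_1\ge3/2$.

For $t\ge0$, using $\sum_{j\le r}\Phi_j(t)=\Phi_r(t+1)$, we have
$$\begin{aligned}\tilde f(t)&=-f(T+2+t)-2\Phi_r(t)-e\sum_{j<r}\Phi_j(t)\\ &\ge\frac{t+1}r\,\Phi_{r-1}(T+2+t)-2\Phi_r(t+1).\end{aligned}$$
Since $\Phi_r(t+1)=\frac{t+2}r\Phi_{r-1}(t+2)$, it follows that $\tilde f(t)\ge0$ whenever
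$$\prod_{i=1}^{r-1}\frac{T+t+2+i}{t+2+i}\ge2\,\frac{t+2}{t+1}. \tag{11}$$

Take $t=T+1$. The left side of (11) then increases with $T$ and $r$, and the right side decreases with $T$. For $(r,T)=(3,5),(4,3),(6,2)$ the inequality reads
$$\frac73\ge\frac{16}7,\qquad \frac{55}{21}\ge\frac{12}5,\qquad \frac{22}7\ge\frac52 .$$
So it holds in all our cases. By Lemma 6.2(ii), the time $n+T+2$ launches a run of length at least $T+1$. Iterating, the run lengths tend to infinity, and (10) shows that $v$ is unbounded.

For large $T$, (11) also holds at $t=2T$, because $(3/2)^{r-1}>2$. So eventually each run is at least twice as long as the one before. The sequence $\delta$ changes value at most twice per run. In the dead zone continuation $\tilde c_0\ge0$, and $\tilde c_{r-1}\ge\frac23(T+1)-2$ by (10). Thus the conditions of Definition 3.3 hold at the ends of the late runs. □

### 6.2 Accumulating overloads

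**PROOF of Proposition 3.4 for $r\ge3$.** Here $\alpha>1$, so it suffices to satisfy (3). Put
$$\eta=\alpha-(K+1-2^r)>0,\qquad \beta=\min\{2,\ \eta+2(K-2^r)\},\qquad A=2^r-2 .$$
Then $a=A-\eta$ and $b\ge2^r+\beta$. The hypothesis $\alpha>\alpha_*$ gives $(r-1)\beta+r^2\eta>2$, which is equivalent to
$$\frac{2+\beta}r+\eta>\frac{2-\eta}{r-1}. \tag{12}$$
By Lemma 6.3, it is enough to reach from rest a time that launches a run of length at least $T_0(r)$ at level $A$.

*Step 1: blocks.* Put $\omega_n=(-1)^nv_n$ and $W_n=\sum_{j=0}^rC_j\omega_{n-j}$. Condition (3) says that $|W_n|\le b$, and that $-W_n\operatorname{sign}\omega_n\ge a$ at overloads.

We build $\omega$ from consecutive blocks
$$(-1)^i(1+E_i,1,\dots,1),\qquad i=0,1,2,\dots,$$
of *length* $\ell_i$ and *excess* $E_i\ge0$. We always keep $\ell_{i-1}+\ell_i>r$. Block 0 has $E_0=0$ and $\ell_0=r$, and it satisfies (3) because $|W_n|\le2^r$ there. Define
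$$R_k=\sum_{j>k}C_j,\qquad\psi_i(k)=C_kE_i-2R_k,$$
so that $\psi_i(k)=0$ for $k>r$. If $n$ lies $k$ steps after the start of block $i\ge1$, where $0\le k<\ell_i$, then summing over the blocks gives
$$(-1)^iW_n=2^r+\psi_i(k)-\psi_{i-1}(k+\ell_{i-1}). \tag{13}$$

For $k=0$ this says $-(-1)^iW_n=A-E_i+\psi_{i-1}(\ell_{i-1})$. So the first entry of block $i$ satisfies (3) if
$$0\le E_i-\psi_{i-1}(\ell_{i-1})\le\eta. \tag{14}$$
For $k\ge1$ we have $\psi_i(k)\ge-2R_1=-2^{r+1}+2r+2$. So the other entries of block $i$ satisfy (3) if
$$\psi_i(k)\le\beta\quad(1\le k<\ell_i) \tag{15}$$
and the preceding block satisfies
$$0\le\psi_{i-1}(k)\le2r+2\quad(k>\ell_{i-1}). \tag{16}$$

Let $\lambda_k=2R_k/C_k$. This sequence decreases in $k$, since each ratio $C_{k+j}/C_k$ does. Hence (15) holds whenever $E_i\le\lambda_{\ell_i-1}$. We shall use the values
$$\lambda_{r-2}=\frac{4(r+1)}{r(r-1)}\le\frac83,\qquad\lambda_{r-3}=\frac{6(r^2+r+2)}{r(r-1)(r-2)} .$$

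*Step 2: additive growth.* A block of length $r$ and excess $E\le(2+\beta)/r$ satisfies (15), because $\psi(r-1)=rE-2\le\beta$ and $E\le4/r\le\lambda_{r-2}$. It satisfies (16) trivially. By (14), the next excess may be any number in $[E,E+\eta]$. Thus every excess in $[0,(2+\beta)/r+\eta]$ can be reached.

*Step 3: geometric growth.* A block of length $r-1$ and excess $E\le\lambda_{r-2}$ satisfies (15) and (16). It may be followed by the excess $rE-2+\eta$, if this is nonnegative. This affine map is expanding, with fixed point $(2-\eta)/(r-1)$. By (12), Step 2 reaches beyond the fixed point. Iterating the map backwards from a target value, we see that every excess in
$$[0,\ r\lambda_{r-2}-2]=\Big[0,\ \frac{2r+6}{r-1}\Big]$$
can be reached with blocks of lengths $r$ and $r-1$.

*Step 4: the orders $3,4,5$.* Append a block of length $r-1$ with excess $E=8/3$, $3/2$, $6/5$, respectively. Follow it by the first entry of a block with excess $rE-2$. Up to sign, the last $r$ values of $v$ are then those in the second column below. Continue with the third column.

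| $r$ | last $r$ values | continuation | $(c_0,\dots,c_{r-1})$ | $f(T_0(r))$ |
|---|---|---|---|---|
| 3 | −11/3, 1, 7 | 25/3, −1, −15, −83/3, −33, −25, 1, 39 | (39, 38, 12) | 183 |
| 4 | 5/2, −1, 1, 5 | −1, −15, −21, 1, 57 | (57, 56, 34, 6) | 251 |
| 5 | −11/5, 1, −1, 1, 5 | −1, −9, 1, 31, 35, −51 | (51, 86, 90, 64, 18) | 1525 |

Along each continuation $|\delta_n|\le A$, and $\delta_n=A\operatorname{sign}v_n$ at overloads, so (3) holds. The last two columns describe the next forecast of $v$ (of $-v$ when $r=5$). Lemma 6.2(i) completes these cases.

*Step 5: the orders $r\ge6$.* Put $k=\lfloor r/2\rfloor\ge3$ and $E=\lambda_{k-1}$. The sum $R_{k-1}$ has at most $(r+3)/2$ terms. At most two of them exceed $C_{k-1}$, and none exceeds $2C_{k-1}$. Hence $E\le r+7$. The number $\hat E=(E+2r+2)/C_2$ therefore satisfies
$$\lambda_{r-2}\le\hat E\le\frac{6(r+3)}{r(r-1)}\le\min\{2,\lambda_{r-3}\}.$$

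By Step 3 we can append a block of length $r-2$ and excess $\hat E$. It satisfies (15) and (16), and it has $\psi(r-2)=E$. Next append a block of length $k$ and excess $E$, which satisfies (15). Finally append, at a time $n$, the first entry of a block with excess
$$E'=C_kE-2R_k=2C_k+2(\rho-1)R_{k-1},\qquad\rho=\frac{C_k}{C_{k-1}}=\frac{r-k+1}k .$$
After a change of sign we have $v_n=1+E'$ and $\delta_n=A$. The forecast at time $n$ therefore satisfies
$$(-1)^if(-i)=\begin{cases}1+E',&i=0,\\-1,&1\le i<k,\\-1-E,&i=k,\\1,&k<i\le r.\end{cases}$$
It has a root in $(-i-1,-i)$ for each $1\le i\le r-1$ with $i\ne k$. Its sign at $-\infty$ is $(-1)^{r+1}$, so it has one more root below $-r$. By Lemma 6.2(iii), it only remains to show that $f(2)\ge0$.

Using $\Delta^rf=-A$ twice gives
$$\frac{f(2)}{r+1}=\sum_{i=0}^{r-1}\mu_i(-1)^if(-i)-A,\qquad\mu_i=\frac{i+1}{i+2}C_{i+1}.$$
The two excesses contribute
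$$\mu_0E'-\mu_kE=rC_k+R_{k-1}\Big[r(\rho-1)-2\rho\,\frac{r-k}{k+2}\Big].$$
The bracket equals $2/(k+2)$ if $r=2k$, and it equals $2$ if $r=2k+1$. Consequently
$$\frac{f(2)}{r+1}\ge rC_k-\sum_{j=2}^{k+1}C_j-2^r .$$
The right side is 6 for $r=6$ and 26 for $r=7$. For $r\ge8$ it is positive, because $r\binom r{\lfloor r/2\rfloor}2^{-r}$ increases with $r$ and exceeds 2 at $r=8$. □

This completes the proof of Theorem 2.1. It also explains the threshold at $K=2^r$. There $\beta=\eta$ for $\eta\le2$, and (12) holds precisely when $\eta>2/(r^2+r-1)$. Below this value, the additive growth of Step 2 stops before the geometric growth of Step 3 can begin.

### 6.3 Quantizers with fewer than $r$ bits

**PROOF of Theorem 2.2.** Let $A=2^{r-1}-1\ge M$, and take the initial state $v_{-j}=(-1)^jM/A$ for $0\le j<r$. Multiply the zero input trajectory by $A/M$. The resulting sequence is clipped at level $A$, and its forecast at time 1 has $c_j=2^j$.

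If $r\ge6$, then
$$f(2)\ge2^{r-2}\Phi_{r-2}(2)+2^{r-1}\big(\Phi_{r-1}(2)-\Phi_r(2)\big)=2^{r-1}\Big(\frac{r(r-1)}4-r-1\Big)>0 .$$
If $r\le5$, the sequence begins as in the following table, with $|P_n|\ge A$ at each step. The last two columns describe the next forecast of $-v$.

| $r$ | $v_1,v_2,\dots$ | $(c_0,\dots,c_{r-1})$ | $f(T_0(r))$ |
|---|---|---|---|
| 3 | 4, 5, 1, −5, −10, −11, −5, 5, 16, 25, 29, 25, 10, −13 | (13, 23, 8) | 151 |
| 4 | 8, 14, 6, −22 | (22, 28, 20, 6) | 209 |
| 5 | 16, 39, 36, −41 | (41, 77, 74, 48, 14) | 1699 |

In every case Lemmas 6.2(i) and 6.3 show that $v$ is unbounded. □

## 7 Approximation error for finite frames

Let $F=\{e_n\}_{n=1}^N$ be an ordered unit-norm tight frame for $\mathbb R^d$, so that $x=\frac dN\sum_n\langle x,e_n\rangle e_n$ for all $x\in\mathbb R^d$. Run (1) from rest with input $x_n=\langle x,e_n\rangle$, and set $\tilde x=\frac dN\sum_nq_ne_n$. The $j$th order frame variation of [1,2] is
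$$\sigma_j(F)=\sum_{n=j+1}^N\|\Delta^je_n\| .$$
Part (a) of the next theorem is the usual summation by parts estimate [1, Theorem 6.2], now available on the full range of stability. Part (b) shows that it fails for every vector outside that range.

**Theorem 7.1** *Let $(r,K)$ be as in Theorem 2.1, let $d\ge2$, and let $x\in\mathbb R^d$.*

*(a) If $\|x\|\le\alpha_*(r,K)$, then for every ordered unit-norm tight frame with $N>r$ elements,*
$$\|x-\tilde x\|\le\frac{C(r)\,d}N\Big(\sigma_r(F)+\sum_{j=0}^{r-1}\|\Delta^je_N\|\Big).$$

*(b) If $\|x\|>\alpha_*(r,K)$, then there are $c'>0$ and ordered unit-norm tight frames of sizes $N\to\infty$ such that $\sigma_j(F)=O(\log N)$ for $1\le j\le r$, but $\|x-\tilde x\|\ge c'$.*

**PROOF.** Summing by parts $r$ times gives
$$\frac Nd(x-\tilde x)=\sum_{j=0}^{r-1}(-1)^j(\Delta^{r-1-j}v_{N-j})\,\Delta^je_N+(-1)^r\sum_{n=1}^{N-r}v_n\,\Delta^re_{n+r},$$
and (a) follows from Theorem 2.1(a).

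For (b), Proposition 3.4 and Lemma 3.2 provide an input with $|x_i|\le\|x\|$ whose trajectory from rest is explosive. Let $n$ and $c$ be as in Definition 3.3, and put $m=\lfloor cn/M\rfloor$. Choose an orthonormal basis $w_1=x/\|x\|,w_2,\dots,w_d$, and angles $\phi_i\in[0,\pi]$ with $\cos\phi_i=x_i/\|x\|$. Define two frames $F^\pm$ by listing, in order:

1. the vectors $\cos\phi_i\,w_1+\sin\phi_i\,w_2$ for $1\le i\le n$;
2. $m$ copies of $\pm w_2$;
3. the vectors $-\sin\phi_i\,w_1+\cos\phi_i\,w_2$ for $1\le i\le n$;
4. $m$ copies of $w_1$, and then $n+m$ copies of each of $w_3,\dots,w_d$.

Each of $F^\pm$ is a union of $n+m$ orthonormal bases, and so is a unit-norm tight frame with $N=d(n+m)$. Consecutive vectors differ only $O(\log n)$ times, which gives the variation bounds.

The two frames give the same coefficients for $x$, and hence the same outputs $q_i$. Assume that the differences in Definition 3.3 are nonnegative for $v$; the other case is symmetric. During the $m$ steps of the second group the input is zero. Inductively, all the differences $\Delta^jv$ with $j<r$ remain nonnegative, and
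$$P_i=\sum_{j<r}\Delta^jv_{i-1}\ge\Delta^{r-1}v_{i-1}\ge M .$$
So $q_i=M$ at each of these steps. The two reconstructions are therefore at distance $2mM/(n+m)$ from each other, which is bounded away from zero as $n\to\infty$. At least one of them is at half this distance or more from $x$. □

## References

[1] J. J. Benedetto, A. M. Powell, Ö. Yılmaz, Second order Sigma-Delta (ΣΔ) quantization of finite frame expansions, Appl. Comput. Harmon. Anal. 20 (2006) 126–148.

[2] J. J. Benedetto, A. M. Powell, Ö. Yılmaz, Sigma-Delta (ΣΔ) quantization and finite frames, IEEE Trans. Inform. Theory 52 (2006) 1990–2005.

[3] I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order, Ann. of Math. 158 (2003) 679–710.

[4] J. C. Candy, A use of double integration in sigma delta modulation, IEEE Trans. Commun. 33 (1985) 249–258.

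[5] J. G. Kenney, L. R. Carley, Design of multibit noise-shaping data converters, Analog Integr. Circuits Signal Process. 3 (1993) 259–272.

[6] R. Schreier, G. C. Temes, Understanding Delta-Sigma Data Converters, Wiley-IEEE Press, 2005.

[7] C. S. Güntürk, One-bit sigma-delta quantization with exponential accuracy, Comm. Pure Appl. Math. 56 (2003) 1608–1630.

[8] P. Deift, C. S. Güntürk, F. Krahmer, An optimal family of exponentially accurate one-bit Sigma-Delta quantization schemes, Comm. Pure Appl. Math. 64 (2011) 883–919.

[9] S. Hein, A. Zakhor, On the stability of sigma delta modulators, IEEE Trans. Signal Process. 41 (1993) 2322–2348.

[10] S. C. Pinault, P. V. Lopresti, On the behavior of the double-loop sigma-delta modulator, IEEE Trans. Circuits Syst. II 40 (1993) 467–479.

[11] R. Farrell, O. Feely, Bounding the integrator outputs of second-order sigma-delta modulators, IEEE Trans. Circuits Syst. II 45 (1998) 691–702.

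[12] R. Schreier, M. V. Goodson, B. Zhang, An algorithm for computing convex positively invariant sets for delta-sigma modulators, IEEE Trans. Circuits Syst. I 44 (1997) 38–44.

[13] R. Joy, F. Krahmer, A. Lupoli, On trajectory-based stability analysis for 1-bit Sigma-Delta quantization and its application to the second-order case, arXiv:2605.17127, 2026.

[14] Ö. Yılmaz, Stability analysis for several sigma-delta methods of coarse quantization of bandlimited functions, Constr. Approx. 18 (2002) 599–623.

[15] L. Bandklayder, R. Ward, Stability for second-order chaotic sigma delta quantization, arXiv:1111.0607, 2011.
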